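\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Limits to radial orientation selectivity: Effect of synapse number and learning time in a layered network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

Davey, Grayden and Burkitt proposed that radially biased orientation selectivity emerges in Linsker's network when arbor radius is a fraction $\sigma$ of eccentricity. We determine how many synapses, $N$, and independent samples of spontaneous activity, $T$, this mechanism needs. We treat one third-layer neuron with randomly placed synapses and noisy Gaussian inputs. The results hold as $\sigma\to0$, with the ratio of connection radii fixed and $N\to\infty$ at most polynomially in $1/\sigma$. Thresholds in $T$ are found up to logarithmic factors.

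No activity-dependent rule produces a bias if $T\ll\sigma^{-2}$. For inputs of equal variance and $\sigma^{-2}\ll T\ll\sigma^{-4}$, the largest bias attainable by any rule converges to $1-(1-e^{-y})/y$, where $2y$ is $N$ times the squared ratio of the neuron's connection radius to its eccentricity. Of order $\sigma^{-2}$ synapses are then necessary and sufficient. This restriction disappears if $T\gg\sigma^{-4}$, or if input variance changes as a power of eccentricity. The leading eigenvector of the learning equation is far less efficient. For all but at most one value of the homeostatic constant, its bias vanishes when $N\ll\sigma^{-4}$, even with exact covariances. For equal-variance inputs in the bi-lobed regime, the transient of the same linear equation approaches the optimal alignment as the third-layer radius becomes small relative to the arbor radius, although it prefers tangential bars.

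\section{Introduction}

A synapse that learns from activity has no direct access to the retinal position of its input. If a cortical neuron comes to prefer contours that point at the centre of the retina, and activity is the cause, then the direction of that centre must be inferred from the statistics of the neuron's inputs. This limits every plasticity rule, whatever its biophysical form.

\citet{Lin} showed that structured receptive fields develop from noise in a three-layer network with Gaussian connectivity. \citet{MM} explained his simulations through the eigenfunctions of the learning equation. They also observed that a mode which starts with a large amplitude can prevail over one that grows faster, and that the outcome depends on the number of synapses. \citet{Wim} and \citet{Fum} analysed orientation selectivity in related networks with lateral interactions. In all of these models the layers are homogeneous, so there is no radial direction.

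\citet{DGB} derived the polar eigenfunctions of the homogeneous network and then let the arbor radius grow in proportion to eccentricity. They obtained the input covariance in closed form and reported radial tuning in numerically computed leading eigenfunctions. Their calculation uses exact covariances and a continuum of synapses. It leaves open how much of the effect is available to a neuron with finitely many synapses and a finite time to learn, and how much a better rule could add.

General limits on learning have been studied for noisy error-driven circuits \citep{Ram} and for nonlinear Hebbian learning with many inputs \citep{Bri}. The idea that positions can be recovered from correlations appears in the work of \citet{Koe} and in sensor localisation \citep{BT}. \citet{AS} estimate deformations of isotropic random fields observed at known positions. To our knowledge, no bound on radial bias over all learning rules has been given.

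We give such a bound for slowly varying arbors and Gaussian activity, and we construct rules that attain it. For inputs of equal variance there are two cues to the direction of the centre. One is a skew of order $\sigma$ in the distribution of the inputs, which takes about $\sigma^{-2}$ synapses and $\sigma^{-2}$ samples to detect. The other is an anisotropy of order $\sigma^2$ in their correlations, which takes about $\sigma^{-4}$ samples. When only the first is detectable, we find the optimal limiting bias exactly. We then show that the leading eigenvector generically misses the first cue, whereas the transient of the learning equation can use it.

Section~\ref{sec:methods} specifies the model. Section~\ref{sec:any} gives the limits for arbitrary rules, and Section~\ref{sec:linsker} compares Linsker's equation with them. The proofs are in the Appendix.

\section{Methods}\label{sec:methods}

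\subsection{Network specification}

Layer $A$ projects to layer $B$, which projects to layer $C$. Each lamina is identified with the complex plane, with its centre at $0$. A layer $B$ neuron at $x$ has a Gaussian arbor of radius $\sigma|x|$. We consider one layer $C$ neuron at the point $d>0$, so that the real axis is radial. Its $N$ inputs have independent positions with density proportional to $\exp(-|x-d|^2/(\sigma^{BC})^2)$.

Write $x=d(1+\sigma z)$. The scaled positions $z_1,\dots,z_N$ have density
\begin{equation}
p_0(z)=\frac{1}{2\pi\tau^2}e^{-|z|^2/2\tau^2},\qquad \tau=\frac{\sigma^{BC}}{\sqrt2\,\sigma d},
\end{equation}
and the scaled arbor radius at $z$ is $s=|1+\sigma z|$. The covariance due to shared inputs is
\begin{equation}\label{eq:Q}
Q(z,z')=(ss')^{\gamma}\,\frac{2ss'}{s^2+s'^2}\exp\left(-\frac{|z-z'|^2}{s^2+s'^2}\right).
\end{equation}
For $\gamma=-1$, this is proportional to the expected number of shared inputs found by \citet{DGB}. For $\gamma=0$, it is the corresponding correlation coefficient, a kernel of the type studied by \citet{PS}. The case $\gamma=0$ describes inputs of equal variance. It also results if layer $A$ thins as $|x|^{-2}$ to match the growing arbors, and the number of shared inputs is divided by the geometric mean of the two local densities.

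\paragraph{Standing assumptions.} All limits are taken as $\sigma\to0$. The parameters $\tau>0$ and $\gamma$ are fixed, as are $\nu$ and $k_2$ below. We assume that $N\to\infty$ and $N\le\sigma^{-a}$ for some fixed $a$. We write $\Lambda=\log(1/\sigma)$.

\subsection{Neuron model}

Given the positions, the rate fluctuations of the inputs are $T$ independent centred Gaussian vectors $X^{(1)},\dots,X^{(T)}\in\mathbb R^N$ with covariance $Q+\nu I$. Here $Q_{ij}=Q(z_i,z_j)$, and $\nu>0$ is the variance of the noise private to each layer $B$ neuron.

The layer $C$ neuron is linear, with weights $w\in\mathbb R^N$. Its response to a grating in layer $A$ with wave vector $\xi$ is
\begin{equation}\label{eq:phi}
F(\xi)=\sum_i w_i\phi_{z_i}(\xi),\qquad
\phi_z(\xi)=(2\pi)^{-1/2}s^{1+\gamma}e^{-\ii\xi\cdot z-s^2|\xi|^2/4}.
\end{equation}
The normalisation gives $\langle\phi_z,\phi_{z'}\rangle=Q(z,z')$ in $L^2(d\xi)$. We measure tuning by the normalised second harmonic of the response power, with the private noise as an untuned baseline:
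\begin{equation}\label{eq:Z}
Z(w)=-\frac{\int e^{2\ii\arg\xi}\,|F(\xi)|^2\,d\xi}{\int|F(\xi)|^2\,d\xi+\nu|w|^2},\qquad Z(0)=0 .
\end{equation}
The \emph{selectivity} $|Z|\le1$ is one minus the circular variance. The \emph{radial bias} is $b=\E\re Z$, averaged over wiring and activity. It is positive when radial bars are preferred, and negative when tangential bars, with a radial wave vector, are preferred. Our upper bounds apply to $|b|$, so they do not depend on this convention.

\subsection{Learning dynamics}

A \emph{learning rule} is any measurable, possibly randomised, map from $(X^{(1)},\dots,X^{(T)})$ to $w$. It may depend on all the parameters, but it is not given the positions $z_i$. This covers nonlinear rules, weight bounds, random initial weights, and rules driven by spikes generated from these rates. Let $b^*$ be the supremum of $b$ over all rules.

Linsker's equation, away from the weight bounds and with $k_1=0$, is
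\begin{equation}\label{eq:linsker}
\dot w=Mw,\qquad M_{ij}=(Q_{ij}+k_2)/N ,
\end{equation}
where $k_2$ is the homeostatic constant. For finite $T$, we replace $Q$ by
\[
\hat Q=T^{-1}\sum_{n=1}^TX^{(n)}X^{(n)\top}-\nu I
\]
and call the resulting matrix $\hat M$. Subtracting $\nu I$ only rescales the solution.

\section{Radial bias attainable by any learning rule}\label{sec:any}

The relevant measure of synapse number, and the function that converts it to a bias, are
\begin{equation}
y=\lim N\sigma^2\tau^2=\lim\frac N2\left(\frac{\sigma^{BC}}{d}\right)^2,\qquad
\cB(y)=1-\frac{1-e^{-y}}{y},
\end{equation}
with $\cB(0)=0$ and $\cB(\infty)=1$. Whenever $y$ appears, the limit is assumed to exist.

\begin{theorem}[Upper bounds]\label{th:upper}
Under the standing assumptions, the following hold.
\begin{enumerate}
\item[(i)] For any $\gamma$, if $T\sigma^2\Lambda^5\to0$, then every sequence of rules has $b\to0$.
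\item[(ii)] Let $\gamma=0$ and $T\sigma^4\Lambda^6\to0$. Then every sequence of rules has $\limsup|b|\le\cB(y)$. If its selectivity satisfies $|Z|\le S+o_P(1)$ for a constant $S$, then $\limsup|b|\le S\,\cB(y)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Matching rules]\label{th:rules}
Under the standing assumptions, the following hold.
\begin{enumerate}
\item[(i)] If $\gamma=0$ and $T\sigma^2/\Lambda\to\infty$, then $\liminf b^*\ge\cB(y)$.
\item[(ii)] If $\gamma=0$ and $T\sigma^4/\Lambda\to\infty$, then $b^*\to1$.
\item[(iii)] If $\gamma\ne0$ and $T\sigma^2/\Lambda\to\infty$, then $b^*\to1$.
\end{enumerate}
\end{theorem}

The proofs are in Appendices~\ref{app:compare}--\ref{app:rules}. Apart from logarithmic windows in $T$, the two theorems determine $\lim b^*$:
\begin{center}
\begin{tabular}{l|ccc}
 & $T\ll\sigma^{-2}$ & $\sigma^{-2}\ll T\ll\sigma^{-4}$ & $T\gg\sigma^{-4}$\\\hline
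equal variances, $\gamma=0$ & $0$ & $1-(1-e^{-y})/y$ & $1$\\
graded variances, $\gamma\ne0$ & $0$ & $1$ & $1$
\end{tabular}
\end{center}

The formula comes from the complex logarithmic coordinate familiar from retinotopy \citep{Sch},
\begin{equation}\label{eq:log}
u=\sigma^{-1}\log(1+\sigma z).
\end{equation}
For $\gamma=0$, the covariance in this coordinate is homogeneous, and it is isotropic up to terms of order $\sigma^2$. The whole first-order effect of eccentricity moves into the density of the synapses, which becomes $p_0(u)(1+\sigma\re\psi(u)+\cdots)$, where
\begin{equation}\label{eq:psi}
\psi(u)=u\left(2-\frac{|u|^2}{2\tau^2}\right).
\end{equation}
The neuron has only $N$ draws from this density. Further activity samples locate the draws more accurately, but do not add to their number.

\section{Radial bias of Linsker's learning equation}\label{sec:linsker}

\subsection{The leading eigenvector}

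Let $\cK$ be the operator on $L^2(p_0)$ with kernel $K(z,z')=e^{-|z-z'|^2/2}$. Its spectrum is known \citep[see][]{MM,Wim,DGB}. Define $q\in(0,1)$ by $q/(1-q)^2=\tau^2$. The eigenvalues are $(1-q)^2q^n$ for $n\ge0$, the eigenspaces are complete, and the $n$th consists of angular orders $n,n-2,\dots$. The eigenvalue $\lambda=q(1-q)^2$ belongs to the orthonormal bi-lobed pair
\[
e_1+\ii e_2\ \propto\ z\,e^{-(1-q)|z|^2/2}.
\]

The operator $\cL$ with kernel $K+k_2$ differs from $\cK$ only on circularly symmetric functions. On those functions $\lambda-\cK$ is invertible, and we put
\begin{equation}
r=(\lambda-\cK)^{-1}1,\qquad \kappa=\langle1,r\rangle .
\end{equation}
A circularly symmetric solution of $\cL f=\lambda f$ satisfies $f=k_2\langle1,f\rangle r$, so a non-zero one exists exactly when $k_2\kappa=1$. For every other $k_2$, the leading eigenspace of $\cL$ either consists of circularly symmetric functions or is spanned by $e_1,e_2$. We call the latter case the \emph{bi-lobed regime}. It contains any given $k_2<-1$ once $\tau$ is small enough (Appendix~\ref{app:transient}).

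\begin{theorem}\label{th:eig}
Under the standing assumptions, let $k_2\kappa\ne1$, and let $w$ be a leading eigenvector of the exact matrix $M$.
\begin{enumerate}
\item[(i)] For any $\gamma$, if $N\sigma^4\to0$, then $b\to0$. In the bi-lobed regime, $Z$ becomes uniformly distributed on the circle $|Z|=1/2$. Otherwise $Z\to0$ in probability.
\item[(ii)] In the bi-lobed regime with $\gamma=-1$, if $N\sigma^4\to\infty$, then $Z\to-1/2$ in probability.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:eig}. Eccentricity splits the bi-lobed eigenvalue by $O(\sigma^2)$, while random wiring splits it by order $N^{-1/2}$ along a random axis. Part (ii) shows that the exponent $4$ is sharp for the covariance of \citet{DGB}. The two lobes then lie along the radius, so that it is the preferred wave vector that is radial.

\subsection{The transient}

Let $\varrho(\tau)$ be the correlation coefficient of $e_1r$ and $\re\psi$ under $p_0$.

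\begin{theorem}\label{th:transient}
Under the standing assumptions, consider the bi-lobed regime with $\gamma=0$, $0<y<\infty$ and $T\sigma^2/\Lambda\to\infty$. Let $w=e^{t\hat M}\one$ be the solution with equal initial weights. There is a constant $C_0$ such that, if $t\ge C_0\Lambda$ and $t\sigma\to0$, then $|Z|\to1/2$ in probability and
\[
b\to-\tfrac12\,\cB(\varrho^2y).
\]
A non-zero combination of the two leading eigenvectors of $\hat M$ whose weights sum to zero has $b\to+\tfrac12\cB(\varrho^2y)$. Moreover, $\varrho(\tau)^2\to1$ as $\tau\to0$.
\end{theorem}

The proof is in Appendix~\ref{app:transient}. When $T\sigma^4\Lambda^6\to0$, Theorem~\ref{th:upper} limits every rule of selectivity $1/2$ to $\limsup|b|\le\cB(y)/2$. Linsker's transient therefore comes arbitrarily close to the best possible alignment for small $\tau$.

\section{Discussion}

For inputs of equal variance and $\sigma^{-2}\ll T\ll\sigma^{-4}$, the results show how far the mechanism of \citet{DGB} can be improved. The leading eigenvector needs at least of order $\sigma^{-4}$ synapses. A different readout of the same activity needs of order $\sigma^{-2}$, and no rule needs fewer. As an illustration, $100$ inputs and a connection radius of one tenth of the eccentricity give $y=1/2$ and $\cB(y)\approx0.21$. This is an asymptotic value, and the logarithmic factors in the conditions on $T$ are not negligible at such sizes.

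The normalisation of the inputs matters. A gradient in variance is itself a first-order cue, and it removes the restriction on synapse number for general rules, though not for the leading eigenvector. The simulations of \citet{DGB} use receptive fields that are large relative to the layer, which is outside the limit studied here.

The rules in Theorem~\ref{th:rules} establish sharpness and are not proposed as biological mechanisms. The upper bounds concern one neuron with expected covariances and temporally independent activity. Lateral interactions, directed retinal waves and molecular gradients could all supply information that the model excludes.

\appendix
\section*{Appendix}

Constants may depend on the fixed parameters. We write $\E_0$ for expectation when the positions are independent with density $p_0$, and $\zeta$ for a complex variable with independent standard normal real and imaginary parts. For a large constant $c$, the event $\cG=\{\max_i|z_i|^2\le c\Lambda\}$ fails with probability at most $Ne^{-c\Lambda/2\tau^2}\to0$.

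\section{Comparison with a homogeneous network}\label{app:compare}

Call a kernel \emph{regular} if it has the form
\[
H(u,v)=K(u,v)\exp\left(\sigma^{-2}\alpha(\sigma u,\sigma v)+\beta(\sigma u,\sigma v)\right),
\]
where $\alpha,\beta$ are fixed smooth functions near $0\in\mathbb R^4$, with $\alpha=O(|\cdot|^3)$ and $\beta=O(|\cdot|)$. Call it \emph{second order} if also $\alpha=O(|\cdot|^4)$ and $\beta=O(|\cdot|^2)$. Given points $u_i$, we use the same letter for a kernel and its matrix, and put $\Sigma_0=K+\nu I$.

\begin{lemma}\label{lem:relative}
If $\max_i|u_i|^2=O(\Lambda)$, then $\|\Sigma_0^{-1/2}(H-K)\Sigma_0^{-1/2}\|_F$ is $O(\sigma\Lambda^{5/2})$ for a regular kernel and $O(\sigma^2\Lambda^3)$ for a second-order kernel.
\end{lemma}

\begin{proof}
For a multi-index $n\in\mathbb N^2$, let $u^n=(\re u)^{n_1}(\im u)^{n_2}$ and $h_n(u)=u^ne^{-|u|^2/2}/\sqrt{n!}$. Then $K(u,v)=\sum_nh_n(u)h_n(v)$. The vectors $g_n=\Sigma_0^{-1/2}(h_n(u_i))_i$ satisfy
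\[
\sum_ng_ng_n^\top\preceq I,\qquad
\sum_{|n|=k}|g_n|^2\le\frac N\nu\,\frac{(C\Lambda)^k}{k!}\le e^{-k}\quad(k\ge C_1\Lambda),
\]
for a large constant $C_1$, because $N\le e^{a\Lambda}$.

For a fixed multi-index $l$, let $G_l$ have columns $\sqrt{(n+l)!/n!}\,g_{n+l}$. The $O(\Lambda^2)$ columns with $|n+l|<C_1\Lambda$ form a matrix of operator norm $O(\Lambda^{|l|/2})$. The remaining columns have Frobenius norm $O(1)$. Hence $\|G_l\|=O(\Lambda^{|l|/2})$ and $\|G_l\|_F=O(\Lambda^{1+|l|/2})$. Since $u^lh_n=\sqrt{(n+l)!/n!}\,h_{n+l}$,
\begin{equation}\label{eq:monomial}
\left\|\Sigma_0^{-1/2}\big(u_i^lK_{ij}u_j^{l'}\big)_{ij}\Sigma_0^{-1/2}\right\|_F=\|G_lG_{l'}^\top\|_F=O\big(\Lambda^{1+(|l|+|l'|)/2}\big).
\end{equation}

Taylor expansion gives, entrywise,
\[
H=K\Big(1+\sum_{j=1}^m\sigma^jP_j\Big)+O\big((\sigma\Lambda^{3/2})^{m+1}\big),
\]
where $P_j(u,v)$ is a polynomial of degree at most $3j$. For a second-order kernel, $P_1=0$ and $\deg P_j\le2j$. The remainder contributes at most $N/\nu$ times its largest entry, which is $O(\sigma^2)$ for a fixed $m>a+2$. Apply Eq.~(\ref{eq:monomial}) to the other terms.
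\end{proof}

Let $\phi^0_u$ be Eq.~(\ref{eq:phi}) with $s=1$ and position $u$. Define $F_0$ and $Z_0(w;u)$ by using $\phi^0_{u_i}$ in place of $\phi_{z_i}$. Rotating all the $u_i$ by $\theta$ leaves $\Sigma_0$ unchanged and multiplies $Z_0$ by $e^{2\ii\theta}$.

\begin{lemma}\label{lem:reduce}
Let either $u_i=z_i$, or $u_i$ be given by Eq.~(\ref{eq:log}). The following hold uniformly on $\cG$.
\begin{enumerate}
\item[(a)] $\sup_w|Z(w)-Z_0(w;u)|\to0$.
\item[(b)] The total variation distance between $T$ samples with covariance $Q+\nu I$ and $T$ samples with covariance $\Sigma_0$ is $O(\sqrt T\sigma\Lambda^{5/2})$. For $\gamma=0$ and logarithmic coordinates, it is $O(\sqrt T\sigma^2\Lambda^3)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both coordinates, $\sigma z$ and $s$ are smooth functions of $\sigma u$, with $\sigma z=\sigma u+O(|\sigma u|^2)$ and $s=1+O(|\sigma u|)$. Thus $Q$ is regular. So is $H(u,u')=\langle\phi_z,\phi^0_{u'}\rangle$, which is Eq.~(\ref{eq:Q}) with $z'=u'$ and $s'=1$. By Lemma~\ref{lem:relative},
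\[
\|F-F_0\|^2=w^\top(Q-H-H^\top+K)w=o(1)\,w^\top\Sigma_0w .
\]
The numbers $Z$ and $Z_0$ are Rayleigh quotients of one contraction at the vectors $(F,\sqrt\nu w)$ and $(F_0,\sqrt\nu w)$. The second vector has squared norm $w^\top\Sigma_0w$, and (a) follows.

For $\gamma=0$ and logarithmic coordinates, put $D=u-u'$. Then Eq.~(\ref{eq:Q}) becomes
\begin{equation}\label{eq:logQ}
Q=\frac1{\cosh(\sigma\re D)}\exp\left[-\frac1{\sigma^2}\left(1-\frac{\cos(\sigma\im D)}{\cosh(\sigma\re D)}\right)\right],
\end{equation}
which is second order. In all cases the eigenvalues $\delta_j$ of $\Sigma_0^{-1/2}(Q-K)\Sigma_0^{-1/2}$ tend to zero uniformly. The Kullback--Leibler divergence is therefore
\[
\frac T2\sum_j\big(\delta_j-\log(1+\delta_j)\big)\le\frac T2\sum_j\delta_j^2 .
\]
Lemma~\ref{lem:relative} and Pinsker's inequality give (b).
\end{proof}

\section{Derivation of the upper bounds}\label{app:upper}

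\begin{proof}[Proof of Theorem~\ref{th:upper}]
For (i), take $u_i=z_i$. By Lemma~\ref{lem:reduce}, replacing $Z$ by $Z_0$ and the covariance by $\Sigma_0$ changes $b$ by $o(1)$. The joint law of positions and weights is then invariant under rotation of the positions, so $\E Z_0=0$.

For (ii), the case $y=\infty$ is trivial, and $S=1$ is always allowed. Let $y<\infty$ and use logarithmic coordinates. Replace $Z$ by $Z_0$ with its modulus truncated at $S$, and then replace the covariance by $\Sigma_0$. Each step changes $b$ by $o(1)$. Averaging over activity and the randomness of the rule gives
\begin{equation}\label{eq:G}
b=\re\E\,G(u_1,\dots,u_N)+o(1),\qquad |G|\le S,\qquad G(e^{\ii\theta}u)=e^{2\ii\theta}G(u).
\end{equation}

The $u_i$ are independent, with density
\[
p_\sigma(u)=\frac1{2\pi\tau^2}\exp\left(2\sigma\re u-\frac{|e^{\sigma u}-1|^2}{2\sigma^2\tau^2}\right)
\]
on the strip $|\im u|<\pi/\sigma$. For $\sigma|u|\le1$,
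\[
\log\frac{p_\sigma}{p_0}=\sigma\re\psi-\frac{\sigma^2}{2\tau^2}\left(\frac{(\re u)^2|u|^2}{2}+\frac{(\re u)^4-(\im u)^4}{12}\right)+O(\sigma^3|u|^5).
\]
Under $p_0$, the variable $\omega=|u|^2/2\tau^2$ is standard exponential. Hence the second term has mean $-\sigma^2\tau^2$, and
\begin{equation}\label{eq:moments}
\E_0(\re\psi)^2=\tau^2\E_0[\omega(2-\omega)^2]=2\tau^2,\qquad \E_0[\bar u\psi]=2\tau^2\E_0[\omega(2-\omega)]=0 .
\end{equation}
Put $h=\sqrt{2y}$ and $Y=(2\tau^2N)^{-1/2}\sum_i\psi(u_i)$. Under $p_0$, we have $Y\to\zeta$ in law and
\begin{equation}\label{eq:LAN}
L_N:=\prod_i\frac{p_\sigma(u_i)}{p_0(u_i)}=\exp\big(h\re Y-y+o_P(1)\big).
\end{equation}
Both $L_N$ and its limit in law have mean one, so $L_N$ is uniformly integrable. In $\E G=\E_0[L_NG]$, we may therefore replace $L_N$ by $e^{h\re Y-y}1_{|Y|\le R}$. The error vanishes when first $\sigma\to0$ and then $R\to\infty$.

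Now average over rotations, using Eq.~(\ref{eq:G}) and
\[
\left|\frac1{2\pi}\int_0^{2\pi}e^{2\ii\theta}e^{h\re(e^{\ii\theta}Y)}\,d\theta\right|=I_2(h|Y|),
\]
where $I_2$ is the modified Bessel function. This gives $\limsup|b|\le Se^{-y}\E I_2(h|\zeta|)$. Since $\E|\zeta|^{2k}=2^kk!$,
\begin{equation}\label{eq:bessel}
e^{-y}\E I_2(h|\zeta|)=e^{-y}\sum_{k\ge0}\frac{(k+1)\,y^{k+1}}{(k+2)!}=\cB(y).
\end{equation}
\end{proof}

We record a consequence for later use. Le Cam's lemmas \citep[Chapter~6]{vdV} concern a statistic and a log-likelihood ratio that are jointly asymptotically normal under the null law, with the mean of the latter equal to minus half its variance. They state that events of vanishing null probability have vanishing probability under the alternative (contiguity), and that the limiting mean of the statistic shifts by its covariance with the log-likelihood ratio.

By Eq.~(\ref{eq:LAN}), when $y<\infty$ we may thus verify $o_P$ and $O_P$ statements about the $u_i$ under $p_0$. Also, let $\chi\ne0$ in $L^2(p_0)$ be $u$ times a real function of $|u|$, and let $\varrho_\chi$ be the correlation of $\re\chi$ with $\re\psi$. Under $p_\sigma$, the normalised sum of the $\chi(u_i)$ converges in law to $\varrho_\chi h+\zeta$. A Gaussian change of measure and Eq.~(\ref{eq:bessel}) give
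\begin{equation}\label{eq:angle}
\E\cos\Big(2\arg\sum_i\chi(u_i)\Big)\to\E\cos\big(2\arg(\varrho_\chi h+\zeta)\big)=\cB(\varrho_\chi^2y).
\end{equation}

\section{Construction of optimal rules}\label{app:rules}

We use logarithmic coordinates and assume $T\sigma^2/\Lambda\to\infty$. On $\cG$, Bernstein's inequality and a union bound give $\max_{ij}|\hat Q_{ij}-Q_{ij}|=O_P(\sqrt{\Lambda/T})$. Hence
\begin{equation}\label{eq:eta}
\max_{ij}|\hat Q_{ij}-K(u_i,u_j)|=O_P(\eta),\qquad
\eta=\sqrt{\Lambda/T}+\begin{cases}\sigma^2\Lambda^2,&\gamma=0,\\ \sigma\Lambda^{3/2},&\gamma\ne0.\end{cases}
\end{equation}
Each rule recovers the positions up to an isometry, estimates the radial axis, and lays an elongated weight profile along it. If a step is undefined, which has vanishing probability, the rule returns $w=0$.

\subsection{Recovering the positions}

Choose the index $i_0$ that maximises $N^{-1}\sum_j\hat Q_{ij}$. On $\cG$ we have $\|\phi^0_{u_j}-\phi^0_{z_j}\|\le|u_j-z_j|\le\sigma|z_j|^2$. The average of the unit vectors $\phi^0_{z_j}$ is within $O_P(N^{-1/2})$ of its mean. So, uniformly in $i$,
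\[
\frac1N\sum_j\hat Q_{ij}=\frac{1}{1+\tau^2}\exp\left(-\frac{|u_i|^2}{2(1+\tau^2)}\right)+O_P(\eta+\sigma+N^{-1/2}).
\]
Since $\min_i|u_i|^2=O_P(1/N)$, it follows that
\begin{equation}\label{eq:centre}
|u_{i_0}|^2=O_P(\eta+\sigma+N^{-1/2}).
\end{equation}

Fix $R$ large enough that the disc of radius $R-1$ contains all the points and supports used below. Let $\cI=\{i:\hat Q_{ii_0}\ge e^{-R^2/2}\}$. For $i,j\in\cI$,
\[
\hat D_{ij}:=-2\log\hat Q_{ij}=|u_i-u_j|^2+O_P(\eta).
\]
Choose $i_1,i_2\in\cI$ so that the three values of $\hat D$ between $i_0,i_1,i_2$ lie in $(0.9,1.1)$. Place a triangle $\hat u_{i_0}=0,\hat u_{i_1},\hat u_{i_2}$ with these squared side lengths. For the other $i\in\cI$, solve
\[
2\hat u_i\cdot\hat u_k=\hat D_{ii_0}+\hat D_{ki_0}-\hat D_{ik},\qquad k=i_1,i_2 .
\]
This system is uniformly well conditioned. Hence, for some orthogonal map $U$ of the plane,
\begin{equation}\label{eq:locate}
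\max_{i\in\cI}|\hat u_i-U(u_i-u_{i_0})|=O_P(\eta).
\end{equation}
An angle $\hat\theta$ in the estimated frame corresponds to the true angle $\theta$ defined by $Ue^{\ii\theta}=e^{\ii\hat\theta}$.

\subsection{Setting the weights}

Let $g$ be a smooth, even bump function of compact support, and define $f$ by $f(u)p_0(u)=g(\re u/\ell)\,g(\im u)$. Given any data-dependent $\hat\theta$, set $w_i=f(e^{-\ii\hat\theta}\hat u_i)/N$ on $\cI$ and $w_i=0$ elsewhere.

Because $f$ is invariant under conjugation, $Nw_i=f(e^{-\ii\theta}z_i)+o_P(1)$ uniformly in $i$, even if $U$ is a reflection. Also $|w|^2=O(1/N)$. The law of large numbers for $N^{-1}\sum_if(e^{-\ii\theta}z_i)\phi^0_{z_i}$ holds uniformly in $\theta$, by equicontinuity. Writing $\tilde g$ for the Fourier transform of $g$, Lemma~\ref{lem:reduce}(a) gives
\begin{equation}\label{eq:template}
Z=S_\ell\,e^{2\ii\theta}+o_P(1),\qquad
S_\ell=-\frac{\int\cos(2\arg\xi)\,e^{-|\xi|^2/2}\,\tilde g(\ell\xi_1)^2\,\tilde g(\xi_2)^2\,d\xi}{\int e^{-|\xi|^2/2}\,\tilde g(\ell\xi_1)^2\,\tilde g(\xi_2)^2\,d\xi}.
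\end{equation}
Rescaling $\xi_1$ and using dominated convergence shows that $S_\ell\to1$ as $\ell\to\infty$.

\subsection{Estimating the radial axis}

\begin{proof}[Proof of Theorem~\ref{th:rules}]
(i) First let $0<y<\infty$. Then $\eta=o(N^{-1/2})$, and $|u_{i_0}|=O_P(N^{-1/4})$ by Eq.~(\ref{eq:centre}). By Eq.~(\ref{eq:moments}), we can choose $\chi$ as in Eq.~(\ref{eq:angle}) to be smooth and compactly supported, with $\E_0[\bar u\chi]=0$ and $\varrho_\chi$ arbitrarily close to $1$. Its first derivatives have mean zero under $p_0$, by Gaussian integration by parts. Its second derivatives have mean zero because they are odd.

Since $\chi$ commutes with orthogonal maps, Eq.~(\ref{eq:locate}) and Taylor expansion give
\[
N^{-1/2}U^{-1}\sum_{i\in\cI}\chi(\hat u_i)=N^{-1/2}\sum_i\chi(u_i)+O_P\big(\sqrt N\eta+|u_{i_0}|+\sqrt N|u_{i_0}|^3\big).
\]
The error is $o_P(1)$. Take $\hat\theta=\arg\sum_{\cI}\chi(\hat u_i)$. Equations~(\ref{eq:angle}) and (\ref{eq:template}) give $b\to S_\ell\cB(\varrho_\chi^2y)$, which is arbitrarily close to $\cB(y)$.

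For $y=\infty$, apply this rule to the first $\lfloor y'/\sigma^2\tau^2\rfloor$ inputs, with $y'$ arbitrarily large. For $y=0$, take $w=0$.

(ii) Now $\sqrt{\Lambda/T}=o(\sigma^2)$. Expanding Eq.~(\ref{eq:logQ}) gives, uniformly on $\cI$,
\[
\hat D_{ij}=|u_i-u_j|^2-\sigma^2P(u_i-u_j)+o_P(\sigma^2),\qquad
P(D)=\tfrac14|D|^4+\tfrac16\re(D^3\bar D)-(\re D)^2 .
\]
For each $\hat\theta$, take the four inputs whose estimated positions are nearest to $e^{\ii\hat\theta}(2,-2,\ii,-\ii)$, and label them $1,\dots,4$. Solve $\sum c_j=0$ and $\sum c_j\hat u_j=0$ for real $c_j$ with $c_1=1$. The inputs become dense in every fixed disc, so $(c_j)\to(1,1,-1,-1)$ in probability, uniformly in $\hat\theta$. Put
\[
W(\hat\theta)=-\sum_{j,k}c_jc_k\hat D_{jk}=2\Big|\sum_jc_ju_j\Big|^2+\sigma^2\sum_{j,k}c_jc_kP(u_j-u_k)+o_P(\sigma^2).
\]
The first term is $O_P(\eta^2)=o_P(\sigma^2)$, by Eq.~(\ref{eq:locate}).

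By continuity, we may evaluate the sum involving $P$ on the exact rhombus at angle $\theta$. There the quadratic part of $P$ contributes zero, and $|D|^4$ contributes a constant. Since $\sum c_j=\sum c_ju_j=0$, the remaining part contributes
\[
\re\Big[\Big(\sum_jc_ju_j^2\Big)\Big(\sum_jc_j|u_j|^2\Big)\Big]=60\cos2\theta .
\]
A maximiser of $W$ therefore has $\cos2\theta\to1$ in probability, and $b\to S_\ell$.

(iii) Uniformly on $\cI$, we have $\hat Q_{ii}=1+2\gamma\sigma\re u_i+o_P(\sigma)$. Choose $\hat\theta$ to maximise $\gamma\hat Q_{ii}$, where $\hat u_i$ is the estimated position nearest to $e^{\ii\hat\theta}$. Then $\cos\theta\to1$ in probability, and again $b\to S_\ell$.
\end{proof}

\section{Derivation for the leading eigenvector}\label{app:eig}

We pass from the random matrix to an operator on a fixed space, as in \citet{RBD}, and use perturbation theory for an isolated semisimple eigenvalue \citep{Kato}.

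\begin{proof}[Proof of Theorem~\ref{th:eig}]
Regard $\phi_z$ as an element of the real Hilbert space of Fourier transforms of real functions. Put $\Phi_z=(\phi_z,1)$, $\Phi^0_z=(\phi^0_z,1)$ and $J=I\oplus k_2$, so that $\langle\Phi_z,J\Phi_{z'}\rangle=Q+k_2$. Redefine $\Phi_z=0$ for $|z|>1/(2\sigma)$, which changes nothing on $\cG$. Taylor expansion and a variance bound in Hilbert--Schmidt norm give
\[
\Gamma:=\frac1N\sum_i\Phi_{z_i}\otimes\Phi_{z_i}=\Gamma_0+\sigma\Gamma_1+\sigma^2\Gamma_2+N^{-1/2}\Xi+O_P(\sigma^3+\sigma N^{-1/2}).
\]
Here the $\Gamma_j$ are deterministic, and $\Xi=N^{-1/2}\sum_i(\Phi^0_{z_i}\otimes\Phi^0_{z_i}-\Gamma_0)=O_P(1)$.

Reversing the order of two factors preserves non-zero eigenvalues and their Jordan structure. Thus $J\Gamma$ has the non-zero spectrum of $M$, and $J\Gamma_0$ has that of $\cL$, with semisimple eigenvalues. If $Mw=\mu w$ with $\mu\ne0$, then $v=J\sum_iw_i\Phi_{z_i}$ is an eigenvector of $J\Gamma$, with first component $F$. Moreover $w_i=\langle\Phi_{z_i},v\rangle/(N\mu)$, so $|w|^2=O_P(\|v\|^2/N)$ for the leading eigenvector.

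The vector $v/\|v\|$ approaches the leading eigenspace of $J\Gamma_0$. This consists of the vectors $J\E_0[e\Phi^0]$, with $e$ a leading eigenfunction of $\cL$. The first component of such a vector is non-zero and has the angular dependence of $e$. If these eigenfunctions are circularly symmetric, then $Z\to0$.

In the bi-lobed regime, let $\Pi$ be the spectral projection of $J\Gamma_0$ at $\lambda$. Its range has the basis $J\E_0[e_j\Phi^0]$, with dual left eigenvectors $\lambda^{-1}\E_0[e_j\Phi^0]$. If $\Pi v$ has direction $(\cos\theta,\sin\theta)$ in this basis, the limiting response power is proportional to $\cos^2(\arg\xi-\theta)$. Hence
\begin{equation}\label{eq:dipole}
Z=-\tfrac12e^{2\ii\theta}+o_P(1).
\end{equation}

Let $\cE=J(\Gamma-\Gamma_0)$, and let $\mathcal R=(\lambda-J\Gamma_0)^{-1}(1-\Pi)$ be the reduced resolvent. The invariant subspace of $J\Gamma$ near $\lambda$ is the graph of $\mathcal R\cE+O(\|\cE\|^2)$ over the range of $\Pi$. In the coordinate $\Pi v$, the operator $J\Gamma$ therefore acts as
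\[
\lambda+\Pi\cE\Pi+\Pi\cE\mathcal R\cE\Pi+O(\|\cE\|^3).
\]
Rotation by $\pi$ reverses the sign of $\Gamma_1$ and of both basis vectors, so $\Pi J\Gamma_1\Pi=0$. The resulting $2\times2$ matrix is
\begin{equation}\label{eq:effective}
\lambda I+\sigma^2\operatorname{diag}(m_1,m_2)+\frac\lambda N\sum_i\big(e_j(z_i)e_k(z_i)-\delta_{jk}\big)_{jk}+o_P(\sigma^2+N^{-1/2}).
\end{equation}
The deterministic term is diagonal by symmetry under reflection in the real axis.

If $N\sigma^4\to0$, the random term dominates. Its traceless part is described by the complex number $N^{-1/2}\sum_i(e_1+\ii e_2)^2(z_i)$, which converges to a non-degenerate circular Gaussian. The argument of this number is $2\theta+o_P(1)$, and (i) follows.

For (ii), it suffices to show that $m_1>m_2$. The $m_j$ are the second-order eigenvalue corrections for the truncated kernel $Q+k_2$ on $L^2(p_0)$. The truncation contributes less than any power of $\sigma$. For $\gamma=-1$,
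\[
Q=\frac1{2\pi}\int e^{-\ii\xi\cdot(z-z')-(s^2+s'^2)|\xi|^2/4}\,d\xi,\qquad s^2=1+2\sigma\re z+\sigma^2|z|^2 .
\]
Put $A=z+z'$ and $D=z-z'$, and regard $K$ as a function of $D$. Then $Q=K+\sigma V_1+\sigma^2V_2+\cdots$, with
\[
V_1=\tfrac12(\re A)\Delta K,\qquad V_2=\tfrac18(\re A)^2\Delta^2K+\tfrac14(|z|^2+|z'|^2)\Delta K,
\]
and
\[
m_j=\langle e_j,V_2e_j\rangle+\langle V_1e_j,(\lambda-\cL)^{-1}V_1e_j\rangle .
\]

The operator $V_1$ changes angular order by one. Hence $V_1e_1=f_0+f_2\cos(2\arg z)$ and $V_1e_2=f_2\sin(2\arg z)$, for real circularly symmetric $f_0,f_2$. The resolvent terms contribute $\langle f_0,(\lambda-\cL)^{-1}f_0\rangle$ to $m_1-m_2$, and this is non-negative in the bi-lobed regime.

The second term of $V_2$ is rotation invariant and contributes nothing to $m_1-m_2$. For the first, use $(e_1+\ii e_2)p_0\propto ze^{-c'|z|^2}$ with $c'>0$, and $4\re(zz')=\re(A^2-D^2)$. The $D^2$ part integrates to zero, leaving a positive multiple of
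\[
\int\re(A^2)(\re A)^2e^{-c'|A|^2/2}\,dA\ \int\Delta^2K(D)\,e^{-c'|D|^2/2}\,dD .
\]
The first integral is positive by angular integration, and the second by Plancherel's theorem. Thus $m_1>m_2$, so $e^{2\ii\theta}\to1$ and $Z\to-1/2$.
\end{proof}

\section{Derivation for the transient}\label{app:transient}

\begin{proof}[Proof of Theorem~\ref{th:transient}]
Use logarithmic coordinates. Identify a function with its values at the $u_i$, and write $\langle f,g\rangle_N=N^{-1}\sum_if(u_i)g(u_i)$. Vector errors are measured in this norm. By Eq.~(\ref{eq:eta}), $\hat M$ differs from $(K(u_i,u_j)+k_2)/N$ by $o_P(N^{-1/2})$ in operator norm. By contiguity, we may estimate the latter matrix under $p_0$.

Appendix~\ref{app:eig}, applied with $\sigma=0$, shows that $\hat M$ has two eigenvalues $\lambda+O_P(N^{-1/2})$. With probability tending to one, the others are at most $\lambda-c_0$ for a constant $c_0>0$. Since $(\hat M-\lambda)e_j=O_P(N^{-1/2})$, the projection on the two leading eigenvectors is
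\[
\hat\Pi=\sum_{j=1}^2e_j\langle e_j,\cdot\rangle_N+o_P(1).
\]

The function $r=(1+\cK r)/\lambda$ is bounded, and $(\lambda-\cL)r=1-k_2\kappa\ne0$. Therefore
\[
(\lambda-\hat M)r=(1-k_2\kappa)\one-\delta+o_P(N^{-1/2}),\qquad \delta_i=\langle\Phi^0_{u_i},Jm\rangle,
\]
where $m=N^{-1}\sum_kr(u_k)\Phi^0_{u_k}-\E_0[r\Phi^0]=O_P(N^{-1/2})$. Apply $\hat\Pi$ to this equation. The left side becomes $o_P(N^{-1/2})$, because $\hat\Pi r=o_P(1)$. On the right,
\[
\langle e_j,\delta\rangle_N=\langle\E_0[e_j\Phi^0],Jm\rangle+O_P(1/N)=\lambda\langle e_j,r\rangle_N+O_P(1/N).
\]
Consequently,
\begin{equation}\label{eq:projection}
\sqrt N\,\hat\Pi\one=\frac{\lambda}{1-k_2\kappa}\sum_{j=1}^2\sqrt N\langle e_j,r\rangle_N\,e_j+o_P(1).
\end{equation}

Take $C_0=2/c_0$. Since $N$ is of order $\sigma^{-2}$, both $tN^{-1/2}$ and $\sqrt Ne^{-c_0t}$ tend to zero. Hence $\sqrt Ne^{-\lambda t}w=\sqrt N\hat\Pi\one+o_P(1)$. The coefficients in Eq.~(\ref{eq:projection}) have a non-degenerate Gaussian limit. Lemma~\ref{lem:reduce}(a) and the law of large numbers now give Eq.~(\ref{eq:dipole}), with
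\[
\theta=\arg\sum_i\chi(u_i),\qquad\chi=(e_1+\ii e_2)r .
\]
The limit of $b$ follows from Eq.~(\ref{eq:angle}). A vector in the range of $\hat\Pi$ with zero sum is orthogonal to $\hat\Pi\one$. Its angle is $\theta\pm\pi/2+o_P(1)$, which reverses the sign of $Z$.

It remains to let $\tau\to0$. In the variable $\omega=|u|^2/2\tau^2$, the operator $\cK$ acts on circularly symmetric functions with kernel
\[
e^{-\tau^2(\omega+\omega')}I_0\big(2\tau^2\sqrt{\omega\omega'}\big).
\]
Put $g=e^{-\tau^2\omega}$. Since $0\le I_0(x)-1\le x^2e^x/4$, this operator is $g\otimes g+O(\tau^4)$. We have $\lambda=\tau^2+O(\tau^4)$, $\langle g,1\rangle=1/(1+\tau^2)$ and $\|g\|^2=1/(1+2\tau^2)$. Therefore, in $L^2$,
\[
(\lambda-g\otimes g)^{-1}1=\frac1\lambda\left(1-\frac{\langle g,1\rangle}{\|g\|^2-\lambda}\,g\right)=\omega-2+O(\tau^2).
\]
This resolvent has norm $O(\tau^{-2})$, so also $r=\omega-2+O(\tau^2)$ in $L^2$.

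Now $\chi$ is proportional to $(u/\tau)e^{-(1-q)|u|^2/2}\,r$, and the factor multiplying $r$ is bounded by $O(1/\tau)$. As a function of the standard normal variable $u/\tau$, this expression converges in $L^2$ to $(u/\tau)(\omega-2)=-\psi/\tau$. Hence $\varrho^2\to1$.
\end{proof}

The same calculation gives $\kappa\to-1$, which justifies the claim about the bi-lobed regime in Section~\ref{sec:linsker}. For $k_2\le0$, the second circularly symmetric eigenvalue of $\cL$ is at most $q\lambda<\lambda$. When $\kappa<0$, the first therefore equals $\lambda$ at $k_2=1/\kappa$. It is non-decreasing in $k_2$ and equals $\lambda$ nowhere else, so every $k_2<1/\kappa$ lies in the bi-lobed regime.

\begin{thebibliography}{99}

\bibitem[Anderes and Stein(2008)]{AS}
E.~B. Anderes and M.~L. Stein. Estimating deformations of isotropic Gaussian random fields on the plane. \emph{Annals of Statistics}, 36:719--741, 2008.

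\bibitem[Baryshnikov and Tan(2006)]{BT}
Y.~Baryshnikov and J.~Tan. Localization for anchoritic sensor networks. arXiv:cs/0608014, 2006.

\bibitem[Brito(2026)]{Bri}
C.~Stein Brito. Scaling of learning time for high dimensional inputs. arXiv:2603.01184, 2026.

\bibitem[Davey et~al.(2022)]{DGB}
C.~E. Davey, D.~B. Grayden, and A.~N. Burkitt. Emergence of radial orientation selectivity: Effect of cell density changes and eccentricity in a layered network. \emph{Frontiers in Computational Neuroscience}, 16:881046, 2022. arXiv:1805.03749.

\bibitem[Fumarola et~al.(2021)]{Fum}
F.~Fumarola, B.~Hein, and K.~D. Miller. Mechanisms for spontaneous symmetry breaking in developing visual cortex. arXiv:2109.02048, 2021.

\bibitem[Kato(1995)]{Kato}
T.~Kato. \emph{Perturbation Theory for Linear Operators}. Springer, 1995.

\bibitem[Koenderink(1984)]{Koe}
J.~J. Koenderink. Simultaneous order in nervous nets from a functional standpoint. \emph{Biological Cybernetics}, 50:35--41, 1984.

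\bibitem[Linsker(1986)]{Lin}
R.~Linsker. From basic network principles to neural architecture: Emergence of spatial-opponent cells. \emph{Proceedings of the National Academy of Sciences}, 83:7508--7512, 1986.

\bibitem[MacKay and Miller(1990)]{MM}
D.~J.~C. MacKay and K.~D. Miller. Analysis of Linsker's application of Hebbian rules to linear networks. \emph{Network}, 1:257--297, 1990.

\bibitem[Paciorek and Schervish(2006)]{PS}
C.~J. Paciorek and M.~J. Schervish. Spatial modelling using a new class of nonstationary covariance functions. \emph{Environmetrics}, 17:483--506, 2006.

\bibitem[Raman et~al.(2019)]{Ram}
D.~V. Raman, A.~Perez Rotondo, and T.~O'Leary. Fundamental bounds on learning performance in neural circuits. \emph{Proceedings of the National Academy of Sciences}, 116:10537--10546, 2019.

\bibitem[Rosasco et~al.(2010)]{RBD}
L.~Rosasco, M.~Belkin, and E.~De~Vito. On learning with integral operators. \emph{Journal of Machine Learning Research}, 11:905--934, 2010.

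\bibitem[Schwartz(1977)]{Sch}
E.~L. Schwartz. Spatial mapping in the primate sensory projection: Analytic structure and relevance to perception. \emph{Biological Cybernetics}, 25:181--194, 1977.

\bibitem[van~der Vaart(1998)]{vdV}
A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[Wimbauer et~al.(1998)]{Wim}
S.~Wimbauer, W.~Gerstner, and J.~L. van Hemmen. Analysis of a correlation-based model for the development of orientation-selective receptive fields in the visual cortex. \emph{Network}, 9:449--466, 1998.

\end{thebibliography}

\end{document}
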